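# A MATRIX-FREE BLOCK ITERATION FOR SEMIDEFINITE SYSTEMS SPECTRALLY EQUIVALENT TO UNKNOWN DIAGONALLY DOMINANT ONES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Our subject is the fast iterative solution of a consistent system

$$Ax=b,\qquad b\in R(A), \tag{1}$$

whose matrix is Hermitian positive semidefinite (HPSD) of order $n$. Schreiber [1982] extended the convergence theory of Keller [1965] to block iterations with singular diagonal blocks. Singularity can also be a source of speed. Griebel [1994] observed that multigrid is ordinary relaxation on a larger, semidefinite system

$$\Phi^*A\Phi\,y=\Phi^*b,\qquad x=\Phi y, \tag{2}$$

in which $\Phi$ has more columns than rows. We ask when a good sparse $\Phi$ can be found cheaply from products with $A$ alone. We prove that it can whenever $A$ is within a moderate spectral factor of a diagonally dominant matrix. That matrix may be dense, and neither its entries nor its graph need be known.

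Let $A$ have $k$ by $k$ blocks of order $r$, so that $n=kr$; the point case is $r=1$. The $i$th block row of a vector or matrix $X$ is $X_i$. We write $|X|$ for the Euclidean or Frobenius norm, $\|X\|$ for the spectral norm, $R(X)$ for the range, and $X^+$ for the generalized inverse. We put $|X|_A^2=\operatorname{tr}X^*AX$. The inequality $X\le Y$ means that $Y-X$ is HPSD. A *conformal* matrix is a nonzero multiple of a unitary matrix.

**Definition:** A Hermitian matrix $W$ is a *pair matrix* if $x^*Wx$ is a finite sum of terms of the forms

$$|Cx_i|^2\qquad\text{and}\qquad |Ux_i-Vx_{i'}|^2\quad(i\ne i'), \tag{3}$$

with $C$ arbitrary and $U,V$ conformal. For $\gamma\ge1$, we say that $A$ is *$\gamma$-paired* if $W\le A\le\gamma W$ for some pair matrix $W$.

For $r=1$ the pair matrices are those of factor width at most two (Boman, Chen, Parekh and Toledo [2005]). Every Hermitian $W$ with $W_{ii}\ge\sum_{i'\ne i}\|W_{ii'}\|\,I$ is a pair matrix, since a contraction is the average of two unitary matrices.

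Suppose that $A$ is $\gamma$-paired and that its nonzero eigenvalues lie in $[\sigma,\lambda]$, where $\gamma$, $\sigma>0$ and $\lambda$ are given. Put $\kappa=\lambda/\sigma$. Our main result, Theorem 2, is a randomized procedure that uses

$$\gamma^4(r+\log n\kappa)^{O(1)}\ \text{ products with }A\qquad\text{and}\qquad n\,\gamma^4(r+\log n\kappa)^{O(1)}\ \text{ other operations}.$$

With high probability it produces a system (2) in which both the number of nonzeros in each row of $\Phi$ and the number of block-Jacobi steps per digit are $\gamma^2(r+\log n\kappa)^{O(1)}$. We assume exact arithmetic. Taking an integer part or drawing a random number counts as one operation, and diagonalizing a small Hermitian matrix of order $d$ counts as $O(d^3)$.

Nearly linear methods are known for diagonally dominant matrices (Spielman and Teng [2014]), their block analogues (Kyng et al. [2016]), and M-matrices (Ahmadinejad et al. [2019]). They apply to a spectrally equivalent $A$ once the dominant matrix has been constructed, for instance from finite element data (Boman, Hendrickson and Vavasis [2008]). The closest earlier result is that of Jambulapati et al. [2023], who solve (1) when $A$ is within a constant factor of an *unknown* graph Laplacian. They optimize over all possible edges, which takes on the order of $n^2$ operations even when $A$ is sparse. For bounded $\gamma$ and $r$, and up to logarithms, we reduce this to $n$ plus the cost of one product. We also allow unknown scalings, signs and rotations of the unknowns. For a dense matrix stored entry by entry, we gain nothing in order of cost.

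The procedure is a form of adaptive algebraic multigrid, and several of its ingredients come from that subject. Coarse spaces are built from relaxed random vectors by Brezina et al. [2004] and Brandt et al. [2011]. Livne and Brandt [2012] aggregate unknowns by the correlation of such vectors, and D'Ambra and Vassilevski [2013] compose each new iteration with the preceding ones. We know of no comparable worst-case guarantee for those methods.

In the analysis we use random partitions of unity (Lee and Naor [2005]), shifted grids on all scales (as in Sherman [2017]), and angular cutoffs of an embedding (Lee, Oveis Gharan and Trevisan [2014]). The potential function resembles that of Khandekar, Rao and Vazirani [2009]. For SOR we shall need the following estimate.

**Theorem 1 [Oswald and Zhou [2017], Theorem 1]:** Let an HPSD matrix of order $q$ have unit diagonal and nonzero eigenvalues in $[\alpha,\beta]$, and let $0<\omega<2$. Each point SOR sweep on a consistent system with this matrix multiplies the squared energy seminorm of the error by at most

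$$1-\frac{\omega(2-\omega)\alpha}{\left(1+\tfrac12\omega\beta\log_2 2q\right)^2}.$$

## 2. Main Results

We first show that a few random samples of the error of any linear iteration determine sparse subspaces that capture a definite fraction of that error. We then show how to relax on these subspaces using only products with $A$. Repeating the two steps gives the method.

Until the final example, $A$ is $\gamma$-paired with nonzero eigenvalues in $[\sigma,\lambda]$. Put $M=A+\sigma I$. Since $\sigma I$ is a pair matrix, there is a pair matrix $W$ such that

$$W\le M\le\gamma W,\qquad \sigma I\le M\le2\lambda I. \tag{4}$$

The matrix $W$ appears only in proofs. Let $J\ge1$ be the least integer with $4^J\ge2\kappa$, and put

$$d=\lceil64(r+\ln k)\rceil,\qquad \Gamma=10^6\gamma d^6 .$$

For an $r$ by $d$ matrix $a\neq0$ define $p(a)=(a^*a)^{1/2}/|a|$, and let $p(0)=0$. Thus $|p(a)|=1$ unless $a=0$.

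**Lemma 0:** Let $a$ and $a'$ be $r$ by $d$ matrices. Then:

(i) $p(Ua)=p(a)$ for every conformal $U$;

(ii) $\max(|a|,|a'|)\,|p(a)-p(a')|\le2\sqrt2\,|a-a'|$;

(iii) if $a,a'\ne0$, some conformal $V$ satisfies $|a-Va'|\le|a|\,|p(a)-p(a')|$.

**Proof:** Part (i) is immediate. Put $u=(a^*a)^{1/2}$ and $u'=(a'^*a')^{1/2}$. The inequality of Araki and Yamagami [1981] states that $|u-u'|\le\sqrt2\,|a-a'|$. If $|u|\ge|u'|>0$, the left side of (ii) is

$$\Big|u-\frac{|u|}{|u'|}u'\Big|\le|u-u'|+|u|-|u'|\le2|u-u'|.$$

The case in which one matrix vanishes is trivial.

For (iii) we may scale so that $|a|=|a'|=1$. The minimum of $|a-Va'|^2$ over unitary $V$ is $2-2t$, where $t$ is the trace norm of $a'a^*$. By polar decomposition, $u=Sa$ and $u'=S'a'$ with contractions $S,S'$. Hence $\operatorname{tr}u'u=\operatorname{tr}S'a'a^*S^*\le t$, and $2-2t\le|u-u'|^2$. QED

**Lemma 1:** Let the sets $c$ partition $\{1,\dots,k\}$, and let the block rows of $\Phi_c$ vanish outside $c$. Then:

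(i) $\big|\sum_c v_c\big|_A^2\le2\gamma\sum_c|v_c|_A^2$ whenever $v_c\in R(\Phi_c)$;

(ii) the orthogonal projections $Q_c$ onto $R(A^{1/2}\Phi_c)$ satisfy $\sum_cQ_c\le2\gamma I$.

Both statements also hold with $M$ in place of $A$.

**Proof:** Each term (3) involves at most two of the $v_c$. So (i) holds with the constant $2$ for a pair matrix, and with $2\gamma$ for a $\gamma$-paired matrix. For (ii), let $s=\sum_c|Q_cz|^2$. By (i), $s=z^*\sum_cQ_cz\le|z|\sqrt{2\gamma s}$. QED

Let $X$ be an $n$ by $n$ matrix. Call an $n$ by $d$ matrix $G$ *faithful* for $X$ if

$$\tfrac12|z|\le|zG|\le2|z| \tag{5}$$

whenever $z$ is a linear combination of the rows of two block rows $X_i,X_{i'}$.

**Lemma 2:** If $G$ has independent real normal entries with mean $0$ and variance $1/d$, then $G$ is faithful for $X$ with probability at least $1/2$.

**Proof:** For $q\le d$, a $q$ by $d$ matrix with such entries has all its singular values within $\sqrt{q/d}+t$ of $1$, except with probability at most $2e^{-dt^2/2}$ (Davidson and Szarek [2001], Theorem II.13). For fixed $i,i'$, the real and imaginary parts of the vectors $z$ lie in a real space of dimension $q\le4r\le d/16$. Take $t=1/4$ and sum over the pairs. The probability that (5) fails is at most $2k^2e^{-d/32}\le2e^{-2}<1/2$. QED

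We next associate subspaces with an arbitrary $n$ by $d$ matrix $F$, whose columns we call test vectors. Identify the Hermitian matrices of order $d$ isometrically with $\mathbb R^m$, $m=d^2$, and place the index $i$ at the point $p_i=p(F_i)$. For $0\le j\le J+1$, *level $j$* consists of a partition of $\{1,\dots,k\}$ into classes, together with weights $\theta_j(i)\ge0$.

- At level $0$ there is one class, and $\theta_0\equiv1$.
- At level $j$, $1\le j\le J$, tile $\mathbb R^m$ by a grid of half-open cubes of side $h_j=2^{-j}/d$, translated uniformly at random. Two indices are in the same class if their points lie in the same cube. The weight $\theta_j(i)$ is $2(m+1)/h_j$ times the distance from $p_i$ to the boundary of its cube. Different levels are translated independently.
- At level $J+1$ the classes are single indices, and $\theta_{J+1}\equiv1$.

For $0\le j\le J$, the *aggregates of scale $j$* are the nonempty intersections $c=S\cap S'$ of a class $S$ of level $j$ and a class $S'$ of level $j+1$. For each aggregate define weights $w_c$ and an $n$ by $d$ matrix $\Phi_c$ by

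$$w_c(i)=\begin{cases}\theta_j(i)\theta_{j+1}(i),&i\in c,\\0,&i\notin c,\end{cases}\qquad\qquad(\Phi_c)_i=w_c(i)F_i. \tag{6}$$

The columns of $\Phi_c$ may well be dependent. In the next two lemmas, $\mathbf E$ denotes expectation over the grids.

**Lemma 3:** At every level, $\mathbf E\,\theta_j(i)=1$ and $\mathbf E\,\theta_j(i)^2\le2$. At every scale $j<J$,

$$\mathbf E\sum_cw_c(i)^2\le4,\qquad \mathbf E\sum_c\big(w_c(i)-w_c(i')\big)^2\le320\,d^6\,4^j\,|p_i-p_{i'}|^2. \tag{7}$$

**Proof:** At a grid level, $\theta_j(i)$ is $m+1$ times the minimum of $m$ independent uniform variables on $[0,1]$. Its first two moments are $1$ and $2(m+1)/(m+2)$. Independence of the levels gives the first part of (7).

Let $\Theta_j(i)$ be the vector, indexed by the classes of level $j$, that has the entry $\theta_j(i)$ at the class of $i$ and zeros elsewhere. Within a cube, the distance to the boundary has Lipschitz constant one. For points in different cubes, the two distances to the boundaries sum to at most the distance between the points. Since $2(m+1)/h_j\le4d^32^j$, we have

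$$|\Theta_j(i)-\Theta_j(i')|\le4d^32^j|p_i-p_{i'}|,\qquad0\le j\le J.$$

Apart from zero entries, $(w_c(i))_c$ is $\Theta_j(i)\otimes\Theta_{j+1}(i)$. The second sum in (7) is therefore at most

$$2\cdot16d^6\,4^j\big(\theta_{j+1}(i)^2+4\theta_j(i')^2\big)|p_i-p_{i'}|^2.$$

Taking expectations completes the proof. QED

The following lemma is the central step. Its estimate holds for every possible term (3), and this is why $W$ need not be known.

**Lemma 4:** Let $G$ be faithful for $X$, and let $F=XG$. There are matrices $Z_c=\Phi_cY_c$, depending on the grids, such that

$$\sum_{j=0}^J\ \mathbf E\sum_{c\text{ of scale }j}Z_c=X \tag{8}$$

and, for each $j$,

$$\mathbf E\sum_{c\text{ of scale }j}|Z_c|_M^2\le\Gamma\,|X|_M^2. \tag{9}$$

**Proof:** For the class $S$ of level $0$ put $Y_S=0$. For a class $S$ of any other level put $Y_S=F_l^+X_l$, where $l$ is the least index in $S$.

For a row vector $v$, the vector $vF_l^+X_l$ is a combination of the rows of $X_l$. Its product with $G$ is $vF_l^+F_l$, which has norm at most $|v|$. Hence (5) gives $\|Y_S\|\le2$. The rows of $F_lF_l^+X_l-X_l$ are also combinations of the rows of $X_l$, and $G$ annihilates them. Hence $F_lF_l^+X_l=X_l$.

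We claim that, for $S$ of level $j$,

$$|F_iY_S-X_i|\le4\cdot2^{-j}|F_i|,\qquad i\in S. \tag{10}$$

At level $0$ this follows from (5), and at level $J+1$ the left side is zero. Consider a grid level. If $F_i=0$, then $X_i=0$ and there is nothing to prove. Otherwise, the cubes have diameter $2^{-j}<1$, so $|p_i-p_l|\le2^{-j}$ and $F_l\ne0$. Lemma 0(iii) gives a $V$ with $|F_i-VF_l|\le2^{-j}|F_i|$. By (5), $|X_i-VX_l|\le2\cdot2^{-j}|F_i|$. The identity

$$F_iY_S-X_i=(F_i-VF_l)Y_S-(X_i-VX_l)$$

now proves (10).

For $c=S\cap S'$ of scale $j$, put $Y_c=Y_{S'}-Y_S$. Then

$$\|Y_c\|\le4,\qquad|F_iY_c|\le6\cdot2^{-j}|F_i|\quad(i\in c). \tag{11}$$

Fix $i$, let $S_j$ be its class at level $j$, and put $R_j=\mathbf E\,\theta_j(i)F_iY_{S_j}$. The levels are independent and the weights have mean one. So the expected $i$th block row of $\sum_cZ_c$ at scale $j$ is

$$\mathbf E\,\theta_j(i)\theta_{j+1}(i)F_i\big(Y_{S_{j+1}}-Y_{S_j}\big)=R_{j+1}-R_j.$$

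Since $R_0=0$ and $R_{J+1}=X_i$, summation gives (8).

We prove (9) first for $j<J$, one term of $W$ at a time. For a term $|Ux_i-Vx_{i'}|^2$, put

$$a=UF_i,\qquad a'=VF_{i'},\qquad\mu=\max(|a|,|a'|).$$

This term contributes $|a-a'|^2$ to $|F|_W^2$ and $|\Delta_c|^2$ to $|Z_c|_W^2$, where

$$\Delta_c=w_c(i)\,aY_c-w_c(i')\,a'Y_c=\big(w_c(i)-w_c(i')\big)aY_c+w_c(i')(a-a')Y_c.$$

If $i\in c$, then $|aY_c|\le6\cdot2^{-j}|a|$, by (11) and the conformality of $U$. If $i'\in c$, we may exchange the roles of the two indices. If neither lies in $c$, then $\Delta_c=0$. In every case

$$|\Delta_c|^2\le72\cdot4^{-j}\mu^2\big(w_c(i)-w_c(i')\big)^2+32\big(w_c(i)^2+w_c(i')^2\big)|a-a'|^2.$$

By Lemma 0(i) and (ii), $\mu^2|p_i-p_{i'}|^2\le8|a-a'|^2$. Thus (7) gives

$$\mathbf E\sum_c|\Delta_c|^2\le(72\cdot320\cdot8\,d^6+256)\,|a-a'|^2\le2\cdot10^5d^6\,|a-a'|^2.$$

For a term $|Cx_i|^2$, the corresponding sum is at most $64|CF_i|^2$, by (7) and (11). Applying (5) term by term also gives $|F|_W^2\le4|X|_W^2$. With (4) we obtain

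$$\mathbf E\sum_c|Z_c|_M^2\le\gamma\,\mathbf E\sum_c|Z_c|_W^2\le8\cdot10^5\gamma d^6\,|X|_W^2\le\Gamma|X|_M^2.$$

For $j=J$, Lemma 3 together with (4), (5) and (11) gives

$$\mathbf E\sum_c|Z_c|_M^2\le2\lambda\cdot2\cdot36\cdot4^{-J}|F|^2\le288\,\sigma|X|^2\le288\,|X|_M^2.\qquad\text{QED}$$

To relax on these subspaces we need the diagonal blocks $M_c=\Phi_c^*M\Phi_c$. They may be singular and of very different sizes, and we cannot afford separate products for each aggregate. We obtain them all together by repeatedly rescaling the estimator of Bekas, Kokiopoulou and Saad [2007].

**Lemma 5:** Let $0<\epsilon<1$ and $q=\lceil576\gamma d^2\ln(4kd^2(J+1)/\epsilon)\rceil$. For the aggregates of one scale, we can compute matrices $D_c$ that satisfy

$$M_c\le D_c\le2M_c\quad\text{for all }c \tag{12}$$

with probability at least $1-\epsilon$. The cost is $(J+1)qd$ products with $A$ and $O((J+1)qnd^2)$ other operations.

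**Proof:** Start with $D_c=2\lambda\Phi_c^*\Phi_c$. By (4), $M_c\le D_c\le\rho M_c$ with $\rho=2\kappa$. We describe a step that replaces $\rho$ by $1+\rho/4$.

Put $\Psi_c=\Phi_c(D_c^+)^{1/2}$, and let $\hat M$ have the blocks $\hat M_{cc'}=\Psi_c^*M\Psi_{c'}$. Since $\hat M_{cc}\le I$, Lemma 1(i) gives $\hat M\le2\gamma I$. Hence $\hat M^2\le2\gamma\hat M$, and every row of $\hat M$ has squared norm at most $2\gamma$.

Choose independent random signs $\xi_c$. With $d$ products and $O(nd^2)$ operations we can form, for all $c$ at once,

$$\xi_c\Psi_c^*M\sum_{c'}\xi_{c'}\Psi_{c'}=\hat M_{cc}+\sum_{c'\ne c}\xi_c\xi_{c'}\hat M_{cc'}.$$

Average $q$ independent samples. By Hoeffding's inequality, the real or imaginary part of a given entry is in error by more than $1/(12d)$ with probability at most $2\exp(-q/(576\gamma d^2))$. If this happens for no entry, the Hermitian part $E_c$ of the average satisfies $\|E_c-\hat M_{cc}\|\le1/8$.

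Because $D_c$ and $M_c$ have the same null space, $D_c^{1/2}\hat M_{cc}D_c^{1/2}=M_c$. Therefore $D_c'=D_c^{1/2}(E_c+I/8)D_c^{1/2}$ satisfies

$$M_c\le D_c'\le M_c+D_c/4\le(1+\rho/4)M_c.$$

After $J+1$ steps, $\rho\le4/3+2\kappa\,4^{-J-1}<2$. The failure probabilities sum to at most $\epsilon$. (If some $D_c'$ is not HPSD, a failure has occurred and we stop.) The small matrix computations cost $O(kd^3+nd^2)$ per step, which is within the stated bound. QED

We can now state the procedure. Given $0<\delta<1$, put

$$\tau=8\gamma\Gamma(J+1)^2,\qquad K=\lceil\tau\ln(16n\kappa/\delta)\rceil,\qquad T_0=I.$$

For $s=1,\dots,K$, do the following with fresh random choices.

1. Draw $G$ as in Lemma 2, and compute the test vectors $F=T_{s-1}G$.
2. Choose $j$ uniformly from $\{0,\dots,J\}$. Form the aggregates of scale $j$ and the matrices (6).
3. Compute the $D_c$ by Lemma 5, with $\epsilon=\delta/(2K)$.
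4. Append a generalized block-Jacobi step to the current iteration:

$$H_s=\frac1{2\gamma}\sum_c\Phi_cD_c^+\Phi_c^*,\qquad T_s=(I-H_sM)\,T_{s-1}.$$

The matrix $T_s$ is never formed; its factors are applied one after another. Let $\Phi$ consist of the matrices $\Phi_c$ of all $K$ rounds, side by side. Let $\Psi$ consist in the same way of the matrices $(2\gamma)^{-1/2}\Phi_c(D_c^+)^{1/2}$.

**Theorem 2:** Let $A$ be $\gamma$-paired with nonzero eigenvalues in $[\sigma,\lambda]$, and put $L=r+\ln(n\kappa/\delta)$. The procedure needs only $n,r,\gamma,\sigma,\lambda,\delta$ and a routine for multiplying by $A$. It uses $O(\gamma^4L^{19})$ products and $O(n\gamma^4L^{20})$ other operations, and $K=O(\gamma^2L^9)$. With probability at least $1-\delta$:

(i) $\Phi$ and $\Psi$ have rank $n$ and at most $Kd=O(\gamma^2L^{10})$ nonzeros in each row;

(ii) the nonzero eigenvalues of $\Psi^*A\Psi$ lie in $[1/8,K]$;

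(iii) for every $b\in R(A)$ and every $x^0$, the iteration

$$x^{t+1}=x^t+K^{-1}\Psi\Psi^*(b-Ax^t)$$

converges to a solution $x$ of (1), and $|x^{t+1}-x|_A\le\big(1-\frac1{8K}\big)|x^t-x|_A$.

Each step in (iii) costs one product and $O(nKd)$ other operations. All implied constants are absolute.

**Proof:** For the analysis, replace the $D_c$ by the exact $M_c$ in any round in which step 3 fails. This changes the run with probability at most $\delta/2$, and (12) now always holds.

Consider round $s$. Let $P_c=M^{1/2}\Phi_cM_c^+\Phi_c^*M^{1/2}$, which is the orthogonal projection onto $R(M^{1/2}\Phi_c)$, and let $B_s=M^{1/2}H_sM^{1/2}$. The matrices in (12) have a common null space, so $\frac12M_c^+\le D_c^+\le M_c^+$. With Lemma 1(ii), this gives

$$\frac1{4\gamma}\sum_cP_c\le B_s\le I. \tag{13}$$

Put $X=T_{s-1}$. Since $M^{1/2}T_s=(I-B_s)M^{1/2}X$ and $(I-B_s)^2\le I-B_s$,

$$|T_s|_M^2\le|X|_M^2-\frac1{4\gamma}\sum_c|P_cM^{1/2}X|^2. \tag{14}$$

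Condition on $X$ and on a faithful $G$, and take the $Z_c$ of Lemma 4. The columns of $M^{1/2}Z_c$ lie in $R(P_c)$. Hence, for every real $t$,

$$|P_cM^{1/2}X|^2\ge2t\operatorname{Re}\operatorname{tr}X^*MZ_c-t^2|Z_c|_M^2.$$

Sum over $c$, and average over the grids and over $j$. By (8) and (9), with $t=1/((J+1)\Gamma)$,

$$\mathbf E\sum_c|P_cM^{1/2}X|^2\ge\frac{2t-t^2(J+1)\Gamma}{J+1}\,|X|_M^2=\frac{|X|_M^2}{(J+1)^2\Gamma}.$$

The matrix $G$ is faithful with probability at least $1/2$, and by (14) the norm never increases. Therefore

$$\mathbf E\,|T_s|_M^2\le(1-1/\tau)\,\mathbf E\,|T_{s-1}|_M^2.$$

Now $|T_0|_M^2\le2\lambda n$, so $\mathbf E|T_K|_M^2\le\sigma\delta/8$. By Markov's inequality, $|T_K|_M^2\le\sigma/4$ except with probability at most $\delta/2$. When this bound holds,

$$\|(I-B_K)\cdots(I-B_1)\|=\|M^{1/2}T_KM^{-1/2}\|\le\tfrac12. \tag{15}$$

We pass from this product to a sum by an argument familiar for products of projections (compare Sen [2012]). Fix $z$, and let $u_0=0$ and $u_s=z-(I-B_s)\cdots(I-B_1)z$. Then $u_s=(I-B_s)u_{s-1}+B_sz$. Convexity of the square, applied in an eigenbasis of $B_s$, gives

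$$|u_s|^2\le|u_{s-1}|^2+z^*B_sz.$$

By (15), $|u_K|\ge|z|/2$, so $\sum_sB_s\ge I/4$. Using (13) for the upper bound, we find that $H=\sum_sH_s=\Psi\Psi^*$ satisfies

$$\tfrac14M^{-1}\le H\le KM^{-1}.$$

In particular, $\Psi$ and $\Phi$ have rank $n$. Each index lies in one aggregate per round, which proves (i). The nonzero eigenvalues of $AM^{-1}$ lie in $[1/2,1]$, so

$$\tfrac18AA^+\le A^{1/2}HA^{1/2}\le K\,AA^+. \tag{16}$$

This proves (ii) and the rate in (iii). The matrix $HA$ is similar to $H^{1/2}AH^{1/2}$ and has the same null space as $A$. The powers of $I-K^{-1}HA$ therefore tend to a projection onto that null space, and the iterates converge to a solution.

It remains to count. We have $d=O(L)$ and $J+1=O(L)$, so $K=O(\gamma^2L^9)$. The definitions also give $(J+1)q=O(K)$ for the $q$ used in step 3. Applying one $H_s$ to a vector in factored form costs $O(nd)$. Steps 1 and 3 thus each cost $O(Kd)$ products and $O(Knd^2)$ operations per round. Step 2 computes $k$ square roots of order $d$ and sorts $k$ labels of length at most $2d^2$, at a cost of $O(kd^3)$. The totals are $O(K^2d)$ products and $O(nK^2d^2)$ operations. QED

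We turn to the classical iterations on (2), with one block for each aggregate. Its diagonal blocks may be singular, so we use their generalized inverses, as Schreiber [1982] does. In terms of $x=\Phi y$, relaxing block $c$ with parameter $\omega$ is the step

$$x\leftarrow x+\omega\,\Phi_c(\Phi_c^*A\Phi_c)^+\Phi_c^*(b-Ax). \tag{17}$$

**Corollary:** Whenever the procedure succeeds, in the sense that (12) holds in every round and (15) holds:

(i) a block-Jacobi step on (2) with $\omega=1/(2\gamma K)$ multiplies the seminorm $|\cdot|_A$ of the error by at most $1-1/(8K)$;

(ii) for $0<\omega<2$, a block-SOR sweep on (2), with the blocks in any order, multiplies its square by at most

$$1-\frac{\omega(2-\omega)\gamma}{4\,(1+\omega\gamma K\log_22nK)^2}.$$

**Proof:** Let $e$ be the error. Step (17) multiplies $A^{1/2}e$ by $I-\omega Q_c$, with $Q_c$ as in Lemma 1. Since $\Phi_c^*A\Phi_c\le D_c$, we have $A^{1/2}\Phi_cD_c^+\Phi_c^*A^{1/2}\le Q_c$. Sum over the aggregates of all rounds. Then (16) and Lemma 1(ii) give

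$$\frac\gamma4AA^+\le\sum_cQ_c\le2\gamma K\,AA^+,$$

which proves (i).

For (ii), choose an orthonormal basis of each $R(Q_c)$. The matrix $I-\omega Q_c$ is the product of the matrices $I-\omega vv^*$ over this basis. There are at most $nK$ basis vectors in all, and they span $R(A)$. Block SOR is thus point SOR for their Gram matrix, which has unit diagonal and the same nonzero eigenvalues as $\sum_cQ_c$. Apply Theorem 1. QED

Unlike Jacobi, SOR needs the entries of $A$ in order to be cheap. If $\nu$ of them are nonzero, a sweep costs $O(K(\nu+nd^2))$ once the generalized inverses have been formed.

As an example, let $A=\sum_eA_e$ be assembled from element matrices. Suppose that each $A_e$, on its own $q$ unknowns, has the constants as its null space and its other eigenvalues in $[\mu_e,\gamma\mu_e]$. Its quadratic form then lies between $(\mu_e/q)\sum_{i<i'}|x_i-x_{i'}|^2$ and $\gamma$ times that sum. Thus $A$ and its principal submatrices are $\gamma$-paired. This covers scalar diffusion with Lagrange elements of fixed degree on shape-regular meshes, with a coefficient that is constant on each element. The constant $\gamma$ does not depend on the jumps of the coefficient.

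By Korn's inequality, $\gamma$ is also bounded for clamped linear elasticity on such meshes, when the Lamé coefficients lie between fixed positive constants. Here $r$ is the space dimension. The bound survives an unknown scaling and rotation of the displacement at each node, since these preserve the forms (3).

Finally, Schur complementation is monotone on positive definite matrices and preserves diagonal dominance. So if such a matrix is within a factor $\gamma$ of a diagonally dominant one, its Schur complements are $\gamma$-paired. These include the dense interface matrices of domain decomposition, which are usually available only through products. In none of these cases does Theorem 2 need the mesh or the element matrices.

Our constants and exponents are far too large to predict practical performance, and we have not analyzed rounding errors. On the largest class of matrices that admits such a theorem, our knowledge is incomplete. Some hypothesis is needed: for general positive definite matrices whose order is a sufficiently large power of $\kappa$, any randomized method needs at least a constant times $\sqrt\kappa\log n$ products to reduce the residual by the factor $n$ (Dereziński, Epperly and Meyer [2026], Theorem E.2).

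Nor can pairs be replaced by triples in (3), for then a suitable $\Psi$ need not exist. To see this, let $\Omega$ be the $2q$ by $q$ matrix consisting of the identity above the unitary Fourier matrix. Take unknowns $u_a$ for $1\le a\le q$ and $y_{t,a}$ for $1\le t,a\le2q$, so that $n=4q^2+q\le5q^2$. Let $B$ have the rows

$$y_{t,a}-y_{t,a-1}-\Omega_{ta}u_a,$$

where $y_{t,0}=0$ and the last term is absent for $a>q$. The null space of $B$ has dimension $q$. The matrix $A=B^*B+q^{-5}I$ is a sum of squares involving at most three unknowns each, and $\log\kappa=O(\log n)$.

Let $\psi=(u,y)$ have fewer than $q^{3/2}/2$ nonzeros. For all $t$ outside a set $S$ of fewer than $\sqrt q/2$ indices, some $y_{t,a}$ with $a>q$ vanishes. Summing the rows of $B$ up to that entry shows that

$$\sum_{t\notin S}|(\Omega u)_t|^2\le2q\,|B\psi|^2.$$

The rows of $\Omega$ are unit vectors whose mutual inner products have modulus at most $q^{-1/2}$. The corresponding sum over $S$ is therefore at most $\frac32|u|^2$. Since $|\Omega u|^2=2|u|^2$, we get $|u|\le2\sqrt q\,|B\psi|$. Every entry of $\psi$ is then at most $4\sqrt q\,|B\psi|$ in modulus, and so $|\psi|^2\le80q^3|\psi|_A^2$.

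Now let $\Psi$ have rank $n$ and at most $s$ nonzeros per row, and let the nonzero eigenvalues of $\Psi^*A\Psi$ lie in $[1/8,K]$. The columns with fewer than $q^{3/2}/2$ nonzeros contribute at most $80q^3\cdot nK\le400Kq^5$ to $|\Psi|^2$. There are at most $10s\sqrt q$ other columns, and each contributes at most $Kq^5$. On the other hand, $|\Psi|^2\ge\frac18\operatorname{tr}A^{-1}\ge q^6/8$. Hence

$$K\,(400+10s\sqrt q)\ge q/8,$$

and $Ks$ is at least a constant times $n^{1/4}$.

## References

A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford [2019].
Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications.
Proc. 30th ACM–SIAM Symposium on Discrete Algorithms.

H. Araki and S. Yamagami [1981].
An inequality for Hilbert–Schmidt norm.
Comm. Math. Phys., 81, 89–96.

C. Bekas, E. Kokiopoulou and Y. Saad [2007].
An estimator for the diagonal of a matrix.
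Appl. Numer. Math., 57, 1214–1229.

E. G. Boman, D. Chen, O. Parekh and S. Toledo [2005].
On factor width and symmetric H-matrices.
Linear Algebra Appl., 405, 239–248.

E. G. Boman, B. Hendrickson and S. Vavasis [2008].
Solving elliptic finite element systems in near-linear time with support preconditioners.
SIAM J. Numer. Anal., 46, 3264–3284.

A. Brandt, J. Brannick, K. Kahl and I. Livshits [2011].
Bootstrap AMG.
SIAM J. Sci. Comput., 33, 612–632.

M. Brezina, R. Falgout, S. MacLachlan, T. Manteuffel, S. McCormick and J. Ruge [2004].
Adaptive smoothed aggregation (αSA).
SIAM J. Sci. Comput., 25, 1896–1920.

P. D'Ambra and P. S. Vassilevski [2013].
Adaptive AMG with coarsening based on compatible weighted matching.
Comput. Vis. Sci., 16, 59–76.

K. R. Davidson and S. J. Szarek [2001].
Local operator theory, random matrices and Banach spaces.
In Handbook of the Geometry of Banach Spaces, Vol. I, 317–366, North-Holland.

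M. Dereziński, E. N. Epperly and R. A. Meyer [2026].
The matrix-vector complexity of Ax = b.
arXiv:2602.04842.

M. Griebel [1994].
Multilevel algorithms considered as iterative methods on semidefinite systems.
SIAM J. Sci. Comput., 15, 547–565.

A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian [2023].
Structured semidefinite programming for recovering structured preconditioners.
Advances in Neural Information Processing Systems, 36.

H. B. Keller [1965].
On the solution of singular and semidefinite linear systems by iteration.
SIAM J. Numer. Anal., 2, 281–290.

R. Khandekar, S. Rao and U. Vazirani [2009].
Graph partitioning using single commodity flows.
J. ACM, 56(4).

R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva and D. A. Spielman [2016].
Sparsified Cholesky and multigrid solvers for connection Laplacians.
Proc. 48th ACM Symposium on Theory of Computing.

J. R. Lee and A. Naor [2005].
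Extending Lipschitz functions via random metric partitions.
Invent. Math., 160, 59–95.

J. R. Lee, S. Oveis Gharan and L. Trevisan [2014].
Multiway spectral partitioning and higher-order Cheeger inequalities.
J. ACM, 61(6).

O. E. Livne and A. Brandt [2012].
Lean algebraic multigrid (LAMG): fast graph Laplacian linear solver.
SIAM J. Sci. Comput., 34, B499–B522.

P. Oswald and W. Zhou [2017].
Random reordering in SOR-type methods.
Numer. Math., 135, 1207–1220; arXiv:1510.04727.

R. Schreiber [1982].
Generalized iterative methods for semidefinite linear systems.
Manuscript NA-82-03, Computer Science Department, Stanford University.

P. Sen [2012].
Achieving the Han–Kobayashi inner bound for the quantum interference channel.
Proc. IEEE International Symposium on Information Theory.

J. Sherman [2017].
Generalized preconditioning and undirected minimum-cost flow.
Proc. 28th ACM–SIAM Symposium on Discrete Algorithms.

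D. A. Spielman and S.-H. Teng [2014].
Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems.
SIAM J. Matrix Anal. Appl., 35, 835–885.
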